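# Temperature thresholds for the collective advantage of Fermi–Dirac machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fermi–Dirac neuron measures the observable $\tanh((H+b)/T)$. He, Liu, and Wilde suggested that its collective nature should help in classification and left the theory of this advantage open. We prove that the advantage exists and determine how large it can be, for $n$-qubit Hamiltonians of constant locality and bounded interaction strength per qubit.

Our lower bounds cover two cases. The first is every such Hamiltonian with extensive energy variance on all product states, including the transverse-field Ising chain, against fully separable measurements. The second is an explicit Heisenberg dimer Hamiltonian with unentangled inputs, against measurements with positive partial transpose. In both cases, for a suitable bias and $\max\{1,T\}\le c\sqrt n$, one firing classifies two states for which the competing measurements need $\exp(\Omega(n/\max\{1,T\}^2))$ copies. This exponent is optimal: random single-qubit Pauli measurements, with unrestricted classical processing, attain it for every Hamiltonian in our setting.

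For large $n$, the worst-case distance of the neuron from a separable measurement is $\exp(-\Theta(1+T^2/n))$ until $T$ is of order $n$, where it becomes exactly zero. With the Gaussian error function as activation and $|b|\le n$, it becomes exactly zero already at order $\sqrt n$. Both thresholds are tight up to constant factors.

## I. Introduction

### A. Background and motivation

Building on Fermi–Dirac thermal measurements [1], He, Liu, and Wilde [2, 3] quantized a neuron by applying its activation function to a quantum Hamiltonian. Their main example is
$$g_T(x):=\tanh(x/T).$$
Given one copy of a state $\rho$, the neuron outputs $\pm1$ with mean $\operatorname{Tr}[g_T(H+bI)\rho]$, where $b$ is a bias [2, Algorithm 4]. They also proposed the Gaussian variant
$$\tilde g_T(x):=\operatorname{erf}(\sqrt2\,x/T).$$

In their simulations on up to seven qubits, quantized neurons beat neurons with diagonal Hamiltonians. They point to collective measurement as a reason to expect an advantage, and they leave theoretical support for this claim as an open problem [2, Sec. II E 3]. They also ask how the power of a neuron depends on its temperature [2, Sec. XI].

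A diagonal neuron sees only one basis, so beating it does not isolate the role of collective measurement. The natural competitor may measure each qubit in any basis, adaptively, on many copies, and pass the outcomes to an arbitrary classical computation. The BQP-completeness theorem of [2] does not constrain such a competitor, because that theorem concerns running time.

### B. Summary of contributions

We answer both questions for this competitor. Write $T_*:=\max\{1,T\}$ and normalize the interaction strength at each qubit to be at most one. Table I summarizes the results.

| Temperature | Fermi–Dirac neuron | Gaussian neuron, $\lvert b\rvert\le n$ |
|---|---|---|
| $T_*\le c\sqrt n$ | one firing is worth $e^{\Theta(n/T_*^2)}$ copies | one firing is worth $e^{\Omega(n/T_*^2)}$ copies |
| $C\sqrt n\le T\le cn$ | one-copy simulation has error $e^{-\Theta(T^2/n)}$ | exact one-copy simulation |
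| $T\ge Cn$ | exact one-copy simulation | exact one-copy simulation |

*Table I. Cost of replacing a neuron by single-qubit measurements, for large $n$. Upper bounds hold for all normalized $k$-local Hamiltonians. Lower bounds hold for the Hamiltonians of Section II C, with a suitable bias and suitable inputs.*

Thus the Ising and Heisenberg neurons of [2] can have an advantage exponential in $n$ at constant temperature, and no normalized local Hamiltonian improves the order of the exponent. Moreover, the two activations lose their collective character at temperatures that differ by a factor of order $\sqrt n$.

One picture guides the proofs. Single-qubit measurements read the energy through roughly Gaussian noise of variance of order $n$, which damps frequency $t$ by $e^{-\Theta(nt^2)}$. The Fermi–Dirac activation damps it only by about $e^{-\pi T|t|/2}$. The neuron therefore sees more at frequencies above order $T/n$, and such frequencies are available until $T$ reaches order $n$. The Gaussian activation damps by $e^{-T^2t^2/8}$, so it absorbs the noise once $T$ reaches order $\sqrt n$.

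### C. Paper organization

Section II defines the measurement classes and the hard Hamiltonians. Section III treats classification and estimation from many copies, and Section IV treats simulation from one copy. Section V discusses related work, and Section VI concludes. The appendices contain the proofs.

## II. Neurons and restricted measurements

### A. Hamiltonians

Let
$$H=\sum_j\theta_jP_j,\qquad H_b:=H+bI,$$
where the $P_j$ are distinct nonidentity Pauli strings on $n$ qubits, each of weight at most $k$. We call $H$ *normalized $k$-local* if
$$\sum_{j:\,i\in\operatorname{supp}P_j}|\theta_j|\le1\quad\text{for every qubit }i.$$
This can always be arranged by rescaling $H$, $b$, and $T$ together. It implies $\|H\|\le\|\theta\|_1\le n$. No geometry is assumed.

The positive constants $c$ and $C$ may change from line to line. They depend only on $k$ and, where these appear, on the parameters $\kappa$ and $\delta$ below.

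### B. Measurement classes

A *test* is a Hermitian operator $M$ with $\|M\|\le1$. It represents the measurement with outcomes $\pm1$ and effects $(I\pm M)/2$. On two equiprobable states $\rho_\pm$, it guesses the label with probability $(1+\operatorname{adv}(M))/2$, where
$$\operatorname{adv}(M):=\tfrac12\operatorname{Tr}[M(\rho_+-\rho_-)].$$
We use three convex classes of tests.

1. **PAULI.** Each qubit is measured in a uniformly random Pauli basis, and the outcome $|s\rangle=\bigotimes_i|s_i\rangle$ is processed classically. That is, $M=\sum_sF(s)E_s$, with $|F|\le1$ and $E_s:=3^{-n}|s\rangle\langle s|$.
2. **SEP.** Both effects are nonnegative combinations of projectors onto fully product vectors. This includes all adaptive single-qubit protocols.
3. **PPT.** $\|M^\Gamma\|\le1$, where $\Gamma$ transposes the even-numbered qubits. This includes all protocols in which one quantum computer holds the odd qubits, another holds the even qubits, and they communicate classically.

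We have $\mathrm{PAULI}\subseteq\mathrm{SEP}\subseteq\mathrm{PPT}$. On $N\ge1$ copies, the definitions apply to all $nN$ qubits, and $\Gamma$ transposes the even qubits of every copy. An estimator belongs to a class if every thresholding of its output is a test in that class. For one copy, define
$$d_{\mathcal M}(A):=\min_{M\in\mathcal M}\|A-M\|.$$

Our simulations use the classical-shadow identity [4]:
$$A=\sum_s\operatorname{Tr}[\omega_sA]\,E_s,\qquad\omega_s:=\bigotimes_i\big(3|s_i\rangle\langle s_i|-I\big).\tag{1}$$
It holds for every operator $A$, as one checks on the single-qubit operators $I,X,Y,Z$.

### C. Two families of hard Hamiltonians

Some hypothesis is needed for a lower bound, since a diagonal Hamiltonian gives a separable test at every temperature.

**Definition 1.** We call $(H,\mathcal M)$ a *hard pair* in either of the following cases.

- **Extensive variance.** $\mathcal M=\mathrm{SEP}$, and $H$ is normalized $k$-local with $\operatorname{Var}_\psi(H)\ge\kappa n$ for every pure product state $\psi$. Here $\kappa\in(0,1]$ is a constant.
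- **Dimers.** $\mathcal M=\mathrm{PPT}$, $n$ is even, and
$$H=\frac1{10}\sum_{i=1}^{n/2}\big(4X_{2i-1}X_{2i}+Y_{2i-1}Y_{2i}-2Z_{2i-1}-2Z_{2i}\big).\tag{2}$$

The Hamiltonian (2) is normalized and belongs to the Heisenberg family simulated in [2]. The first case covers the other quantum family simulated there.

**Proposition 1.** Let $n\ge2$ and $0<\lambda\le|W_i|,|w_i|\le1/3$. Then
$$H=\sum_{i<n}W_iZ_iZ_{i+1}+\sum_iw_iX_i$$
has extensive variance, with $\kappa=\lambda^6/48$.

*Proof.* See Appendix B 1. ∎

All our lower bounds come from the following statement, which makes the noise picture precise.

**Proposition 2.** For every hard pair there are a constant $\gamma\in(0,1]$, depending only on $k$ and $\kappa$, and a state $\tau$ commuting with $H$, such that $\operatorname{Tr}[H^2\tau]\le n$ and
$$\big|\operatorname{Tr}[Me^{itH}\tau]\big|\le e^{-\gamma nt^2}\qquad\text{for all }M\in\mathcal M,\ |t|\le\gamma.\tag{3}$$
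In the dimer case, $\tau$ is a mixture of real product eigenvectors of $H$.

*Proof.* See Appendices B 2 and B 3. ∎

## III. The collective advantage and its limit

### A. Binary classification

**Theorem 1.** Let $(H,\mathcal M)$ be a hard pair, let $\delta\in(0,1/2)$, and let $\varphi_T$ be $g_T$ or $\tilde g_T$. If $T_*\le c\sqrt n$, then there are a bias $|b|\le n$ and states $\rho_\pm$ with the following properties.

1. The neuron $\varphi_T(H_b)$ guesses the label from one copy with probability at least $1-\delta$.
2. Every test in $\mathcal M$ on $\rho_\pm^{\otimes N}$ guesses it with probability at most $\frac12+Ne^{-cn/T_*^2}$.

In the dimer case, both states are mixtures of fully product states.

*Proof.* See Appendix C 2. ∎

The dimer case shows that entangled data are unnecessary. Each input can be prepared qubit by qubit from four nonorthogonal states, using fresh classical randomness for each copy.

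### B. A matching algorithm

The Fourier transform of $\operatorname{sech}^2$, also used in [2], gives
$$g_T(x)=\int_0^\infty\frac{\sin(ux/T)}{\sinh(\pi u/2)}\,du.\tag{4}$$
Let $g_T^L$ denote this integral restricted to $u\le L$.

**Algorithm 1 (Estimating the output).** Given an accuracy $\varepsilon$ and $N$ copies of $\rho$:

1. Set $L\leftarrow\ln(3/\varepsilon)$.
2. On each copy, measure every qubit in a uniformly random Pauli basis, obtaining $s$.
3. Output the average of the $N$ values $\operatorname{Tr}[\omega_s\,g_T^L(H_b)]$.

Here and below we count copies and place no bound on classical running time.

**Theorem 2.** Let $T>0$ and $\varepsilon\in(0,1/2)$, and set
$$\Lambda:=n\min\Big\{1,\frac{\ln^2(1/\varepsilon)}{T^2}\Big\}.$$
Consider estimating $\operatorname{Tr}[g_T(H_b)\rho]$ within $\varepsilon$, with probability at least $2/3$ for every $\rho$.

1. For every normalized $k$-local $H$ and every $b$, Algorithm 1 succeeds with $N\le C\varepsilon^{-2}e^{C\Lambda}$.
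2. For every hard pair and every $\varepsilon\le c$, there is a bias for which every estimator in $\mathcal M$ needs $N\ge c\,\varepsilon^3e^{c\Lambda}$.

*Proof.* See Appendices D 1 and C 3. ∎

By comparison, averaging the firings of the neuron needs $O(\varepsilon^{-2})$ copies. For a hard pair and a small constant $\varepsilon$, polynomially many copies suffice for all biases exactly when $T=\Omega(\sqrt{n/\ln n})$.

Theorem 2 also shows that the exponent in Theorem 1 is optimal for Fermi–Dirac neurons. If such a neuron classifies two states with probability at least $2/3$, then its two mean outputs differ by at least $2/3$. Algorithm 1 with $\varepsilon=1/4$ then classifies them with probability $2/3$ from $Ce^{Cn/T_*^2}$ copies.

## IV. Simulating a firing with single-qubit measurements

**Algorithm 2 (Firing from one copy).** Given an activation observable $A$ with $\|A\|\le1$:

1. Measure every qubit in a uniformly random Pauli basis, obtaining $s$.
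2. Let $F(s)$ be the point of $[-1,1]$ closest to $\operatorname{Tr}[\omega_sA]$.
3. Output $\pm1$ with probability $(1\pm F(s))/2$.

By (1), this simulates $A$ exactly, on all input states, if every value $\operatorname{Tr}[\omega_sA]$ already lies in $[-1,1]$.

### A. Fermi–Dirac neurons

**Theorem 3.**

1. For every normalized $k$-local $H$, every $b$, and every $T>0$,
$$d_{\mathrm{PAULI}}(g_T(H_b))\le Ce^{-cT^2/n}.$$
If $T\ge5\cdot3^kn$, then Algorithm 2 simulates $g_T(H_b)$ exactly.
2. For every hard pair with $n\ge C$ and $0<T\le cn$, there is a bias such that
$$d_{\mathcal M}(g_T(H_b))\ge ce^{-CT^2/n}.$$

*Proof.* See Appendices D 4 and C 3. ∎

### B. Gaussian neurons

**Theorem 4.**

1. For every normalized $k$-local $H$, every $|b|\le n$, and every $T\ge C\sqrt n$, Algorithm 2 simulates $\tilde g_T(H_b)$ exactly.
2. For every hard pair with $T_*\le c\sqrt n$, there is a bias $|b|\le n$ such that $d_{\mathcal M}(\tilde g_T(H_b))\ge1/2$.

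*Proof.* See Appendix D 3 for part 1. Part 2 follows from Theorem 1 with $\delta=1/8$, $N=1$, and $c\le1/3$. The neuron then has advantage at least $3/4$, and its competitors have advantage at most $2e^{-1/c}\le1/4$. ∎

The range $|b|\le n$ includes every threshold within the spectral range of $H$. Notice also that the measurement in Algorithm 2 does not depend on $H$. In the exact regimes, the input can therefore be measured before the weights are chosen.

## V. Connections with data hiding and thermal states

Theorem 1 is a form of quantum data hiding [5, 6], which was already known to be possible with separable states [7]. DiVincenzo, Leung, and Terhal [5] proposed hiding a bit in the parity of a string of orthogonal separable two-qubit states from [8]. Mele and Lami [9] proved that parity hiding with orthogonal separable states is possible, using higher-dimensional constituents, and Ha and Kim [10] achieved it with two-qubit constituents. Miao [11] gives a related many-body separation for a fully separable record.

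Our dimer states are a variant of those in [5, 8], and we do not claim separable data hiding as new. In our notation, parity is the frequency $t=\pi$ in (3). A neuron responds mainly to frequencies of order $1/T$ and below, so we need the exponent $nt^2$ as $t\to0$. We obtain it from a subharmonicity argument. Passing from (3) to a pair of states follows the high-frequency perturbation method of statistical deconvolution [12].

High-temperature Gibbs states are separable [13], with a tight threshold known under our normalization [14]. That threshold is independent of $n$. Theorem 3 shows that the duality between thermal states and Fermi–Dirac measurements in [2] does not carry this property over. For a noninteracting Hamiltonian, a product implementation of the measurement is described in [15].

The scale $\sqrt n$ is familiar from coarse-grained measurements of macroscopic observables [16, 17], and from the variance that Pauli measurements add to an energy estimate [18]. Our exponentially small and exactly vanishing errors require more than a variance bound. We use the standard polymer expansion [19, 20], which was applied to Loschmidt amplitudes of product states in [21], with the nonpositive operators $\omega_s$ in place of states. We also use the fact that the logistic distribution is a scale mixture of Gaussians [22].

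## VI. Conclusion

For normalized local Hamiltonians with $T_*\le c\sqrt n$, one firing of a Fermi–Dirac neuron can replace $e^{\Theta(n/T_*^2)}$ copies measured qubit by qubit, and no more. An exponentially small difference survives until $T$ is of order $n$. The Gaussian neuron has no such intermediate regime.

Several questions remain. Our constants are not optimized, and our hard biases come from an averaging argument, so we do not show that training finds them. We also do not know whether the post-processing in Algorithm 2 can always be made efficient. Finally, the dimer neuron can be fired with two-qubit measurements across the odd–even cut. It would be interesting to find the thresholds for competitors that may measure adaptively chosen groups of qubits jointly.

## Appendix A: A zero-free disk for product operators

Fix $r:=1/(3\cdot12^k)$ and $D:=64/r^2$.

**Lemma 1.** Let $H$ be normalized $k$-local, and let $\omega=\bigotimes_i(I+v_i\cdot\sigma)/2$, with $v_i\in\mathbb R^3$ and $|v_i|\le3$. Set $\chi(z):=\operatorname{Tr}[\omega e^{zH}]$.

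On $|z|\le r$, we have $\chi=e^K$, where $K$ is analytic, real on the real axis, and satisfies $K(0)=0$ and $|K|\le n$. In particular,
$$|K^{(m)}(z)|\le m!\,(2/r)^m\,n\qquad\text{for }|z|\le r/2.\tag{A1}$$
Moreover, for real $|\beta|\le r/4$ and all real $t$,
$$\Big|e^{-itK'(\beta)}\frac{\chi(\beta+it)}{\chi(\beta)}-1\Big|\le e^{Dnt^2}-1.\tag{A2}$$

The lemma applies to product states and to the operators $\omega_s$.

*Proof.* For a set $\mathcal J$ of terms, let $\nu(\mathcal J)$ be the part of the Taylor series of $\chi$ coming from products that use exactly the terms in $\mathcal J$. Since $|\operatorname{Tr}[\omega P_{j_1}\cdots P_{j_m}]|\le3^{km}$,
$$|\nu(\mathcal J)|\le\prod_{j\in\mathcal J}\big(e^{3^kr|\theta_j|}-1\big).$$
The function $\nu$ factorizes over sets with disjoint supports. Call $\mathcal J$ connected if the overlap graph of its terms is connected.

Put $x_j:=2^k(e^{3^kr|\theta_j|}-1)\le2\cdot6^kr|\theta_j|$. The sum of $x_j$ over the terms acting on any one qubit is at most $\frac23 2^{-k}$. We claim that, for each qubit $i$,
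$$\sum_{\substack{\mathcal J\text{ connected}\\ i\in\operatorname{supp}\mathcal J}}\ \prod_{j\in\mathcal J}x_j\le1.\tag{A3}$$

Let $G_m$ be one plus the maximum over $i$ of this sum restricted to $|\mathcal J|\le m$, so that $G_0=1$. Remove from $\mathcal J$ the terms acting on $i$. Each remaining component meets a qubit of a removed term, and different components meet different qubits. Hence, by induction,
$$G_m\le\max_i\prod_{j:\,i\in\operatorname{supp}P_j}\big(1+x_jG_{m-1}^k\big)\le e^{2/3}<2.$$
This proves (A3).

For a set $S$ of qubits, define $\chi_S$ using only the terms supported in $S$. For $i\in S$, separating the component that contains $i$ gives
$$\chi_S=\chi_{S\setminus i}+\sum_{\substack{\mathcal J\text{ connected}\\ i\in\operatorname{supp}\mathcal J\subseteq S}}\nu(\mathcal J)\,\chi_{S\setminus\operatorname{supp}\mathcal J}.$$
We show by induction on $|S|$ that $\chi_S\ne0$ and $|\chi_S/\chi_{S\setminus i}-1|\le1/2$. The induction hypothesis gives $|\chi_{S\setminus\operatorname{supp}\mathcal J}/\chi_{S\setminus i}|\le2^{k|\mathcal J|-1}$, and (A3) completes the step.

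Let $K$ be the sum of the principal logarithms of the $n$ ratios $\chi_{\{1,\dots,i\}}/\chi_{\{1,\dots,i-1\}}$. Each has modulus at most $\ln2$ and is real for real $z$. Cauchy's estimate gives (A1).

For $|t|\le r/4$, (A1) gives $|K(\beta+it)-K(\beta)-itK'(\beta)|\le4nt^2/r^2$, which implies (A2). For $|t|>r/4$, use $\|\omega\|_1\le3^n$, $\|H\|\le n$, and $\chi(\beta)\ge e^{-n}$. The left side of (A2) is then at most $(3e^2)^n+1\le e^{4n}-1\le e^{Dnt^2}-1$. ∎

## Appendix B: Derivations for the hard pairs

### 1. Proof of Proposition 1 (Ising chain)

Let $\psi$ have unit Bloch vectors $v_i=(x_i,y_i,z_i)$. Put $p_i:=\sqrt{1-z_i^2}$ and
$$f_i:=(w_i,\ 0,\ W_{i-1}z_{i-1}+W_iz_{i+1}),$$
omitting absent boundary terms. Write each $Z_i$ as $z_i+(Z_i-z_i)$. This splits $(H-\langle H\rangle)|\psi\rangle$ into orthogonal one-site and two-site excitations, so
$$\operatorname{Var}_\psi(H)=\sum_{i<n}W_i^2p_i^2p_{i+1}^2+\sum_i|f_i\times v_i|^2.$$

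Consider $\lfloor n/2\rfloor\ge n/3$ disjoint edges. If both endpoints of an edge have $p_i>\lambda/2$, then the edge contributes at least $\lambda^6/16$. Otherwise, an endpoint has $|x_i|\le p_i\le\lambda/2$ and $|z_i|\ge5/6$. The second component of $f_i\times v_i$ then has modulus at least $5\lambda/6-\lambda/3=\lambda/2$, so that site contributes at least $\lambda^2/4$. Summing over the edges proves the claim. ∎

### 2. Proof of Proposition 2 (extensive variance)

Take $\tau=I/2^n$, so that $\operatorname{Tr}[H^2\tau]=\sum_j\theta_j^2\le n$. A separable test has the form $M=\sum_a\pm p_a|\psi_a\rangle\langle\psi_a|$, with product unit vectors $\psi_a$, weights $p_a\ge0$, and $\sum_ap_a=2^n$. Therefore
$$|\operatorname{Tr}[Me^{itH}\tau]|\le\max_{\psi\text{ product}}|\langle\psi|e^{itH}|\psi\rangle|.$$
Apply Lemma 1 to $\omega=|\psi\rangle\langle\psi|$, for which $K''(0)=\operatorname{Var}_\psi(H)$. For $|t|\le\gamma:=\kappa r^3/32$, Taylor's theorem and (A1) give
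$$\operatorname{Re}K(it)\le-\frac{\kappa nt^2}2+\frac{8n|t|^3}{r^3}\le-\frac{\kappa nt^2}4\le-\gamma nt^2.\qquad∎$$

### 3. Proof of Proposition 2 (dimers)

Each dimer has Hamiltonian $h/2$, where $h=(4XX+YY-2ZI-2IZ)/5$. Define
$$|u_\pm\rangle:=\tfrac12(\sqrt3|0\rangle\pm|1\rangle),\qquad|v_\pm\rangle:=\tfrac12(|0\rangle\pm\sqrt3|1\rangle).$$
The $+1$ eigenspace of $h$ is spanned by $|00\rangle+3|11\rangle$ and $|01\rangle+|10\rangle$, and it contains $|v_\pm v_\pm\rangle$. The $-1$ eigenspace is spanned by $3|00\rangle-|11\rangle$ and $|01\rangle-|10\rangle$, and it contains $|u_\pm u_\mp\rangle$.

Let $\tau_0$ be the uniform mixture of these four product states. Its eigenvalues are $5/16$ and $3/16$, each twice, so $\operatorname{Tr}\tau_0^{-1}=256/15$. Set $\tau:=\tau_0^{\otimes n/2}$, which has $\operatorname{Tr}[H^2\tau]=n/8$.

Let $U:=e^{ith/2}$, $Q:=U\tau_0$, and $\alpha:=\sin(t/2)$. The operator $Q$ is a linear combination of real product projectors, so $Q^\Gamma=Q$. On the other hand, $(YY)^\Gamma=-YY$. For $M\in\mathrm{PPT}$, we can therefore write one polynomial in $\zeta\in\mathbb C$ in two ways:
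$$p(\zeta):=\operatorname{Tr}\big[M(Q+\zeta YY)^{\otimes n/2}\big]=\operatorname{Tr}\big[M^\Gamma(Q-\zeta YY)^{\otimes n/2}\big].\tag{B1}$$
Our goal is to bound $p(0)$.

Put $B:=\zeta U^\dagger YY$. Then $\operatorname{Tr}B=-\frac{4i}5\alpha\zeta$ and $BB^\dagger=|\zeta|^2I$. By the Cauchy–Schwarz inequality,
$$\|Q+\zeta YY\|_1^2=\|\tau_0+B\|_1^2\le\|\tau_0^{-1/2}(\tau_0+B)\|_2^2=1+\tfrac85\alpha\operatorname{Im}\zeta+\tfrac{256}{15}|\zeta|^2.$$
At each $\zeta$, use the better of the two expressions in (B1). This gives
$$\ln|p(\zeta)|\le\frac n4\Big(-\tfrac85|\alpha\operatorname{Im}\zeta|+\tfrac{256}{15}|\zeta|^2\Big).$$

The function $\ln|p|$ is subharmonic, and the mean of $|\operatorname{Im}\zeta|$ on a circle about zero is $2|\zeta|/\pi$. Averaging over $|\zeta|=3|\alpha|/(32\pi)$ yields, for $|t|\le\pi$,
$$\ln|p(0)|\le-\frac{3n\alpha^2}{80\pi^2}\le-\frac{3nt^2}{80\pi^4}.$$
Thus (3) holds with $\gamma=1/2600$. ∎

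## Appendix C: Derivations of the lower bounds

Fix a hard pair, with $\gamma$ and $\tau$ as in Proposition 2. We write $\hat w(t):=\int w(x)e^{-itx}dx$.

### 1. From hidden frequencies to hidden labels

**Lemma 2.** Let $w$ be a real Schwartz function with $\|w\|_1=1$ and $\hat w$ supported in $\Omega\le|t|\le\gamma$. Let $\varphi:\mathbb R\to[-1,1]$ be continuous. Put $G:=\int w\varphi$ and $m:=\int|xw(x)|\,dx$. Suppose that $0<\eta\le G/2$ and
$$\xi:=\frac{1+m/\sqrt n}{\eta^2\sqrt\gamma}\,e^{-\gamma n\Omega^2}<1.$$
Then there are a bias $|b|\le(\sqrt n+m)/\eta$ and states $\rho_\pm$ such that
$$\operatorname{adv}(\varphi(H_b))\ge G-2\eta-\xi,$$
while every $N$-copy test in $\mathcal M$ has advantage at most $2N\xi$. In the dimer case, $\rho_\pm$ are mixtures of real product states.

*Proof.* Let $\mathcal E$ be the outcome of measuring $H$ on $\tau$, so that $\mathbb E|\mathcal E|\le\sqrt n$. Define
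$$u(b):=\mathbb E|w(\mathcal E+b)|,\qquad A(b):=\mathbb E[(w\varphi)(\mathcal E+b)].$$
Then $|A|\le u$, $\int u=1$, $\int A=G$, and $\int|b|u(b)\,db\le\sqrt n+m$.

With $R:=(\sqrt n+m)/\eta$, Markov's inequality gives $\int_{|b|>R}u\le\eta$. Hence
$$\int_{-R}^R\big[A(b)-(G-2\eta)u(b)\big]\,db\ge\eta.$$
Choose $|b|\le R$ at which the integrand is at least $\eta/(2R)$. At this point $u(b)\ge\eta/(2R)$. The operator
$$\Delta:=w(H_b)\tau/u(b)$$
is Hermitian, has trace norm one, and satisfies $\operatorname{Tr}[\varphi(H_b)\Delta]\ge G-2\eta$. Since $|\hat w|\le1$, Fourier inversion and (3) give, for $M\in\mathcal M$,
$$|\operatorname{Tr}[M\Delta]|\le\frac R{\pi\eta}\int_{|t|\ge\Omega}e^{-\gamma nt^2}dt\le\frac{R\,e^{-\gamma n\Omega^2}}{\eta\sqrt{\pi\gamma n}}\le\xi.$$

Taking $M=I$ shows that the positive and negative parts of $\Delta$ are both nonzero. Let $\rho_\pm$ be these parts, normalized. Then
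$$\|\rho_+-\rho_--2\Delta\|_1=2|\operatorname{Tr}\Delta|\le2\xi,$$
which proves both claims for $N=1$. Also $\rho_\pm\propto w_\pm(H_b)\tau$, where $w_\pm:=\max\{\pm w,0\}$. In the dimer case, these states are reweightings of the real product eigenvectors that make up $\tau$.

For $N$ copies, replace $\rho_+$ by $\rho_-$ one copy at a time. Each of the $N$ differences is the advantage of a one-copy test, obtained by fixing the states of the other copies. Fixing any states preserves SEP. Fixing $\Gamma$-invariant states preserves PPT. Each difference is therefore at most $2\xi$. ∎

### 2. Proof of Theorem 1 (classification)

We first construct a window that is nearly aligned with the sign function and has no low frequencies. Take a nonzero real even Schwartz function $f$ with $\hat f$ supported in $[-1/2,1/2]$, scaled so that $u(x):=xf(x)^2$ has $\|u\|_1=1$. Then $\int u=0$, $\int u\operatorname{sgn}=1$, and $\hat u$ is supported in $[-1,1]$.

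Take a real even Schwartz function $V$ with $\hat V=1$ on $[-1,1]$, and put $V_\alpha(x):=\alpha V(\alpha x)$. Since $\int u=0$,
$$\|u*V_\alpha\|_1\le\alpha\|V'\|_1\int|xu(x)|\,dx.$$
For a small $\alpha=\alpha(\delta)>0$, normalizing $u-u*V_\alpha$ in $L^1$ therefore gives a function $w_0$ with $\int w_0\operatorname{sgn}\ge1-\delta/2$. Its Fourier transform is supported in $\alpha\le|t|\le1$.

By dominated convergence, there is a constant $B\ge1/\gamma$ such that $\int w_0(x)\varphi_1(B'x)\,dx\ge1-\delta$ for all $B'\ge B$. Apply Lemma 2 with
$$w(x)=\frac1{BT_*}w_0\Big(\frac x{BT_*}\Big),\qquad\Omega=\frac\alpha{BT_*},\qquad\eta=\frac\delta4.$$
Here $G\ge1-\delta$ and $m=O(T_*)$.

If $T_*\le c\sqrt n$ with $c$ small enough, then $m\le\sqrt n$, $|b|\le8\sqrt n/\delta\le n$, and
$$\xi\le\frac{32}{\delta^2\sqrt\gamma}\exp\Big(-\frac{\gamma\alpha^2n}{B^2T_*^2}\Big)\le\min\big\{\delta/2,\ e^{-cn/T_*^2}\big\}.$$
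The neuron has advantage at least $1-2\delta$, and every competitor succeeds with probability at most $\frac12+N\xi$. ∎

### 3. Proofs of Theorem 2, part 2, and Theorem 3, part 2

Take a smooth $p\ge0$ supported in $[1,2]$, scaled so that $v(x):=\int p(y)\sin(xy)\,dy$ has $\|v\|_1=1$. For $0<\Omega\le\gamma/2$, use the window $w(x)=\Omega v(\Omega x)$, which has $m=C/\Omega$.

For $y>0$, we have $\int v(x)\sin(xy)\,dx=\pi p(y)$. Equation (4) and $\sinh y\le ye^y$ then give
$$G=\int wg_T=\int_1^2\frac{\pi T\Omega\,p(y)}{\sinh(\pi T\Omega y/2)}\,dy\ge c_1e^{-\pi T\Omega},\tag{C1}$$
where $c_1:=\|p\|_1$. If $n\Omega^2\ge1$, then also
$$\xi\le C\eta^{-2}e^{-\gamma n\Omega^2}.\tag{C2}$$

*Theorem 2, part 2.* Let $\varepsilon\le\min\{1/6,c_1^2/25\}$, and choose
$$\Omega=\min\Big\{\frac\gamma2,\frac{\ln(1/\varepsilon)}{2\pi T}\Big\},\qquad\eta=\varepsilon.$$
Then $n\Omega^2\ge c\Lambda$ and $G\ge c_1\sqrt\varepsilon\ge5\varepsilon$. If $n\Omega^2<1$, the claim follows from $N\ge1$.

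Otherwise, by (C2), it suffices to show that $N\ge\varepsilon/\xi$. This is immediate if $\xi>\varepsilon$. If $\xi\le\varepsilon$, then Lemma 2 gives two states whose mean outputs differ by at least $4\varepsilon$. Thresholding the estimate classifies them with probability at least $2/3$. Hence $N\ge1/(6\xi)\ge\varepsilon/\xi$. ∎

*Theorem 3, part 2.* Choose
$$\Omega=B\Big(\frac1{\sqrt n}+\frac Tn\Big),\qquad G_0=c_1e^{-\pi T\Omega},\qquad\eta=\frac{G_0}4,$$
with $B\ge1$. By (C2),
$$\xi/G_0\le C\exp(3\pi T\Omega-\gamma n\Omega^2),$$
where $C$ does not depend on $B$. Since $T\Omega\le n\Omega^2/B$ and $n\Omega^2\ge B^2$, a large constant $B$ ensures $\xi\le G_0/12$. The condition $\Omega\le\gamma/2$ then holds for $n\ge C$ and $T\le cn$.

For the bias given by Lemma 2 and every $M\in\mathcal M$,
$$\|g_T(H_b)-M\|\ge\operatorname{adv}(g_T(H_b))-\operatorname{adv}(M)\ge G_0/2-3\xi\ge G_0/4.$$
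Finally, $T\Omega\le B(1+2T^2/n)$. ∎

## Appendix D: Derivations of the upper bounds

Here $H$ is any normalized $k$-local Hamiltonian. The functions $\chi$ and $K$ are those of Lemma 1 with $\omega=\omega_s$, and all bounds are uniform in $s$.

### 1. Proof of Theorem 2, part 1 (estimation)

For $L=\ln(3/\varepsilon)>1$,
$$\sup_x|g_T(x)-g_T^L(x)|\le\int_L^\infty\frac{du}{\sinh(\pi u/2)}\le\tfrac32e^{-L}=\frac\varepsilon2.$$
By (1), the sampled value $F_L(s):=\operatorname{Tr}[\omega_sg_T^L(H_b)]$ has mean within $\varepsilon/2$ of the target.

Apply (A2) with $\beta=0$ under the integral that defines $g_T^L$. Since $\sinh(\pi u/2)\ge u$,
$$\big|F_L(s)-g_T^L(b+K'(0))\big|\le\int_0^L\frac{e^{Dnu^2/T^2}-1}u\,du\le e^{DnL^2/T^2}-1.$$
The last step holds because the integrand is increasing. Together with $\|\omega_s\|_1=3^n$, this gives
$$|F_L(s)|\le2\min\{3^n,e^{DnL^2/T^2}\}\le2e^{C\Lambda}.$$
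Chebyshev's inequality completes the proof. ∎

### 2. Positivity after Gaussian smoothing

Let $\phi_a$ be the centered Gaussian density with standard deviation $a$. Set $c_0:=r^2/1024$ and $C_0:=5/c_0$.

**Lemma 3.** Let $a^2\ge C_0n$, $R:=ra^2/8$, and $q(x):=\operatorname{Tr}[\omega_s\phi_a(xI-H)]$. Then
$$q(x)\ge\tfrac12e^{-n}\phi_a(x)\quad\text{for }|x|\le R,\qquad\int_{|x|>R}|q(x)|\,dx\le e^{-c_0a^2}.$$

*Proof.* For every real $\beta$, Gaussian integration gives
$$q(x)=\frac1{2\pi}\int\chi(\beta+it)\,e^{-(\beta+it)x+a^2(\beta+it)^2/2}\,dt.$$
By (A1), $|K'|\le2n/r\le R$ on $[-r/4,r/4]$. For $|x|\le R$, the intermediate value theorem therefore gives a $\beta$ in this interval with $a^2\beta+K'(\beta)=x$. With this choice,
$$q(x)=\frac{\chi(\beta)e^{a^2\beta^2/2-\beta x}}{\sqrt{2\pi}\,a}\ \mathbb E_{t\sim\mathcal N(0,a^{-2})}\Big[e^{-itK'(\beta)}\frac{\chi(\beta+it)}{\chi(\beta)}\Big].$$
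The expectation is real, because $q$ is real. By (A2), it differs from one by at most $(1-2Dn/a^2)^{-1/2}-1<1/2$. The first claim follows from $\chi(\beta)\ge e^{-n}$ and $a^2\beta^2/2-\beta x\ge-x^2/(2a^2)$.

For $|x|>R\ge2n$, we have $|q(x)|\le3^n\phi_a(|x|-n)$. The integral over this region is at most
$$3^ne^{-R^2/(8a^2)}=3^ne^{-2c_0a^2}\le e^{-c_0a^2}.\qquad∎$$

### 3. Proof of Theorem 4, part 1 (Gaussian neurons)

Set $a=T/2$ and assume $a^2\ge C_0n$. We have $\int q=1$ and
$$\operatorname{Tr}[\omega_s\tilde g_{2a}(H_b)]=\int\operatorname{sgn}(x+b)\,q(x)\,dx.\tag{D1}$$
It suffices to show that $q$ has a nonnegative integral on each side of $-b$.

Since $|b|\le n$ and $n+a\le R$, the interval $[n,n+a]$ lies to the right of $-b$ and inside $[-R,R]$. Lemma 3 gives
$$\int_{-b}^\infty q\ \ge\ \tfrac12e^{-n}\int_n^{n+a}\phi_a-e^{-c_0a^2}\ \ge\ \tfrac12e^{-2-2n}-e^{-5n}>0.$$
The interval $[-n-a,-n]$ handles the other side. ∎

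### 4. Proof of Theorem 3, part 1 (Fermi–Dirac neurons)

*Exact simulation.* For either sign, define
$$f(z):=\frac{1\pm g_T(b+z)}{1\pm g_T(b)}=\frac1{1+p\,(e^{\mp2z/T}-1)},\qquad p=\frac{e^{\mp2b/T}}{1+e^{\mp2b/T}}\in(0,1).$$
The Taylor coefficients of $f$ are bounded in modulus by those of $1/(2-e^{2z/T})$. Also, $|\operatorname{Tr}[\omega_sH^m]|\le(3^kn)^m$. For $T\ge5\cdot3^kn$, it follows that
$$|\operatorname{Tr}[\omega_sf(H)]-1|\le\frac1{2-e^{2/5}}-1<1.$$
Hence $\operatorname{Tr}[\omega_s(I\pm g_T(H_b))]>0$, and Algorithm 2 is exact.

*Approximate simulation.* Let $b$ be arbitrary. If $a^2\ge C_0n$, then Lemma 3 bounds the modulus of (D1) by $\int|q|\le1+2e^{-c_0a^2}$. Step 2 of Algorithm 2 thus changes each value by at most $2e^{-c_0a^2}$. For smaller $a$, the test $M=0$ is within distance one. For all $a>0$, therefore,
$$d_{\mathrm{PAULI}}(\tilde g_{2a}(H_b))\le2e^{-c_0a^2}+\mathbf 1_{a^2<C_0n}.\tag{D2}$$

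Let $V:=\sum_{j\ge1}V_j/(2j^2)$, where the $V_j$ are independent exponential variables of mean one. For $\lambda\ge0$, the product formula for $\sinh$ gives
$$\mathbb E\,e^{-\lambda^2V/2}=\prod_{j\ge1}\Big(1+\frac{\lambda^2}{4j^2}\Big)^{-1}=\frac{\pi\lambda/2}{\sinh(\pi\lambda/2)}\le Ce^{-\lambda}.\tag{D3}$$
The ratio in (D3) is the characteristic function of the density $\frac12\operatorname{sech}^2x$. That density is therefore a Gaussian mixture with random variance $V$, and so
$$g_T=\mathbb E\,\tilde g_{2T\sqrt V}.$$

By convexity and (D2),
$$d_{\mathrm{PAULI}}(g_T(H_b))\le2\,\mathbb E\,e^{-c_0T^2V}+\Pr[T^2V<C_0n].$$
By (D3), the first term is at most $Ce^{-cT}$. Markov's inequality and (D3), with $\lambda=T^2/(C_0n)$, bound the second term by $Ce^{-T^2/(2C_0n)}$. For $T<5\cdot3^kn$, both terms are at most $Ce^{-cT^2/n}$. For larger $T$, the distance is zero by the first part of the proof. ∎
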